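\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Adaptive stabilization of leaderless bearing-constrained formations:
a proof by monotone limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Trinh, Nguyen, Tran and Pham on leaderless
single-integrator formations with an infinitesimally bearing rigid target and a
bounded disturbance of unknown size. Under their displacement-based adaptive
sliding-mode law, the gains converge and the formation error tends to zero, in
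finite time if all gains come to exceed the matched disturbance bound. We prove
the whole theorem from one inequality and the convergence of bounded monotone
functions. Barbalat's lemma, invariance principles and comparison equations are
not used, and the disturbance need only be measurable and bounded. We also treat
their bearing-only law, for collision-free solutions under bounded matched and
translational disturbances. There the formation converges to the target or to its
point reflection, and an example shows that the second outcome, which the
original statement excludes, does occur.
\end{abstract}

\section{Introduction}
\label{sec:1}
\IEEEPARstart{I}{n} bearing-constrained formation control, a team of agents must
reach a shape that is prescribed by the directions between neighbors. Bearing
rigidity theory \cite{Zhao2016} tells when these directions fix the shape up to
translation and scaling. If the agents are disturbed and no bound on the
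disturbance is known, one may give every edge a signum feedback whose gain is the
integral of the error on that edge.

This design was studied for formations with leaders in \cite{Nguyen2023}, and for
leaderless formations by Trinh, Nguyen, Tran and Pham \cite{Trinh2026}. Both works
follow the usual route of adaptive sliding-mode control; see, e.g.,
\cite{Huang2008}. A quadratic function of the error and the gains is centered at a
gain strictly above the disturbance bound, so that its derivative retains a
negative term. Barbalat's lemma, which calls for a uniform continuity check, then
sends that term to zero. In \cite{Trinh2026} this step is prepared by two lemmas
on the centroid, the scale and the error, and the finite-time claim is obtained
from a comparison equation. One could instead invoke the nonsmooth
LaSalle--Yoshizawa theorem \cite{Fischer2013} or a relaxed Barbalat lemma
\cite{Karafyllis2021}, but this moves the continuity argument into the cited
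result.

This paper proves the main theorem of \cite{Trinh2026}, numbered Theorem~3.1
there, with no argument of that kind. We give up the negative term and use only
that the quadratic function is monotone. The gains are monotone as well. Both
therefore have limits, and by subtraction \emph{so does the norm of the error}.
That limit is zero, since a persistent error would drive the gains to infinity.
Viewing the moving target as an orthogonal projection removes the two preparatory
lemmas.

The quadratic function and the estimate \eqref{eq:key} below are already in
\cite{Nguyen2023,Trinh2026}. Reading information about the error off a bounded
monotone gain is classical in high-gain adaptive control
\cite{Willems1984,Ilchmann2006}. Showing that a limit exists before identifying it
is familiar from stochastic approximation \cite{Robbins1971}. Our contribution is
the observation that these ingredients alone prove the theorem.

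Section~\ref{sec:2} fixes the setting, and Section~\ref{sec:3} contains the proof.
The remaining sections are not needed for it. They concern the bearing-only
companion result \cite[Theorem~4.1]{Trinh2026}, which is false as stated:
Section~\ref{sec:4} proves a corrected version by the same method, and
Section~\ref{sec:5} gives the counterexample. Conclusions are drawn in
Section~\ref{sec:6}.

\section{Problem formulation}
\label{sec:2}
\subsection{Bearing rigidity}
Take $n\ge2$ agents at positions $\m{p}_i\in\mb{R}^d$, $d\ge2$, stacked into
$\m{p}\in\mb{R}^{dn}$. Their centroid is $\bar{\m{p}}$, and
$\m{r}=\m{p}-\m{1}_n\otimes\bar{\m{p}}$. They interact over an undirected graph
with neighbor sets $\mc{N}_i$ and $m$ arbitrarily oriented edges. A quantity on
the $k$th edge $(i,j)$ carries the index $k$ or $ij$. Put
$\m{z}_k=\m{p}_j-\m{p}_i$ and, when $\m{z}_k\ne\m{0}$,
\[
\m{g}_k=\m{z}_k/\|\m{z}_k\|,\qquad
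\m{P}_{\m{g}_k}=\m{I}_d-\m{g}_k\m{g}_k^\top ,
\]
where $\|\cdot\|$ is the Euclidean norm. The augmented bearing rigidity matrix
$\m{R}(\m{p})\in\mb{R}^{dm\times dn}$ maps $\m{x}$ to the vector with $k$th block
$\m{P}_{\m{g}_k}(\m{x}_j-\m{x}_i)$.

A star marks the quantities of the desired configuration $\m{p}^*$, whose points
are distinct. Write $\m{R}_*=\m{R}(\m{p}^*)$ and
$\hat{\m{r}}^*=\m{r}^*/\|\m{r}^*\|$. Throughout, $\m{p}^*$ is
\emph{infinitesimally bearing rigid}: $\ker\m{R}_*$ is spanned by the translations
$\m{1}_n\otimes\m{v}$, $\m{v}\in\mb{R}^d$, and by $\hat{\m{r}}^*$. Let $\sigma$ be
the smallest positive singular value of $\m{R}_*$.

\subsection{Target formation and disturbance}
The moving target of \cite{Trinh2026} is the configuration in $\ker\m{R}_*$ with
the same centroid and the same signed scale $s=\m{p}^\top\hat{\m{r}}^*$ as
$\m{p}$, that is,\footnote{Formula (9) of \cite{Trinh2026} has an extra factor
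$\sqrt n$ in front of $s$. It conflicts with the defining properties listed just
before it and with Lemma~3.2 there, so we follow the defining properties.}
\[
\m{p}^d=\m{1}_n\otimes\bar{\m{p}}+s\,\hat{\m{r}}^* .
\]
Since $\hat{\m{r}}^*$ is a unit vector orthogonal to the translations, $\m{p}^d$
is the orthogonal projection of $\m{p}$ onto $\ker\m{R}_*$. The formation error is
thus $\bm{\delta}=\m{p}-\m{p}^d=\bm{\Pi}\m{p}$, where $\bm{\Pi}$ is the constant
orthogonal projector onto $(\ker\m{R}_*)^\perp$. The edge errors
$\m{q}_k=\m{P}_{\m{g}_k^*}\m{z}_k$ are the blocks of
$\m{R}_*\m{p}=\m{R}_*\bm{\delta}$, so
\begin{equation}\label{eq:rigid}
\sum_k\|\m{q}_k\|_1\ge\sum_k\|\m{q}_k\|\ge\|\m{R}_*\bm{\delta}\|
\ge\sigma\|\bm{\delta}\|.
\end{equation}

The agents obey $\dot{\m{p}}=\m{u}+\m{d}(t)$, with $\m{d}$ measurable and bounded.
Because $\mb{R}^{dn}=\operatorname{im}\m{R}_*^\top\oplus\ker\m{R}_*$, we can write
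\begin{equation}\label{eq:dist}
\m{d}=\m{R}_*^\top\m{f}+\m{d}_0,\quad \m{d}_0\in\ker\m{R}_*,\quad
\|\m{f}(t)\|_\infty\le\beta ,
\end{equation}
with a finite $\beta$; for instance, apply the pseudoinverse of $\m{R}_*^\top$ to
$\m{d}$. Fix any such $\m{f}=[\m{f}_1^\top,\ldots,\m{f}_m^\top]^\top$ and $\beta$.
In particular, $\beta$ may be the bound $\beta_1$ of \cite{Trinh2026}. The agents
do not know it.

\section{Adaptive bearing-based formation control}
\label{sec:3}
We recall the control law, prove the theorem, and then compare the statement and
the proof with the original ones.

\subsection{Control law}
With $\kappa>0$ and $\gamma_k(0)>0$, the law of \cite{Trinh2026} is
\begin{subequations}\label{eq:law}
\begin{align}
\m{u}_i&=-\sum_{j\in\mc{N}_i}\gamma_{ij}\m{P}_{\m{g}_{ij}^*}
\sgn\big(\m{P}_{\m{g}_{ij}^*}(\m{p}_i-\m{p}_j)\big),\label{eq:law_a}\\
\dot\gamma_k&=\kappa\|\m{q}_k\|_1,\label{eq:law_b}
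\end{align}
\end{subequations}
where $\sgn$ acts on each entry. Solutions are those of Filippov. They are locally
absolutely continuous and satisfy, for almost every $t$,
\begin{equation}\label{eq:loop}
\dot{\m{p}}=\m{R}_*^\top(\m{f}-\bar{\bm{\Gamma}}\bm{\xi})+\m{d}_0,\qquad
\bar{\bm{\Gamma}}=\operatorname{diag}(\bm{\gamma})\otimes\m{I}_d .
\end{equation}
Here $\bm{\xi}_k=\sgn(\m{q}_k)$, except that $\sgn(0)$ may take any value in
$[-1,1]$. Whatever that value is, $\m{q}_k^\top\bm{\xi}_k=\|\m{q}_k\|_1$.

A measurable right-hand side with at most linear growth in the state has Filippov
solutions from every initial state, and they extend to all $t\ge0$
\cite[\S7]{Filippov1988}. This applies here. Relations between derivatives are
meant almost everywhere.

\subsection{Stability analysis}
\begin{theorem}[Theorem~3.1 of \cite{Trinh2026}]\label{thm:main}
Let $\m{p}^*$ be infinitesimally bearing rigid, let $\m{d}$ be measurable and
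bounded, and let $\beta$ be as in \eqref{eq:dist}. Every solution under
\eqref{eq:law} has the following properties.
\begin{itemize}
\item[i.] If $\zeta=\min_k\gamma_k(T)-\beta>0$ for some $T\ge0$, then for all
$t\ge T$,
\begin{equation}\label{eq:finite}
\|\bm{\delta}(t)\|\le\max\{0,\ \|\bm{\delta}(T)\|-\zeta\sigma(t-T)\}.
\end{equation}
Thus, from time $T$ on, $\bm{\delta}=\m{0}$ is globally finite-time stable.
\item[ii.] In all cases, $\bm{\delta}(t)\to\m{0}$ and $\bm{\gamma}(t)$ tends to a
finite limit as $t\to+\infty$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
We have $\bm{\delta}^\top\dot{\bm{\delta}}=\bm{\delta}^\top\bm{\Pi}\dot{\m{p}}
=\bm{\delta}^\top\dot{\m{p}}$ and $\bm{\delta}\perp\m{d}_0$. Hence \eqref{eq:loop}
gives
\begin{equation}\label{eq:key}
\begin{split}
\frac12\frac{d}{dt}\|\bm{\delta}\|^2
&=\sum_k\m{q}_k^\top(\m{f}_k-\gamma_k\bm{\xi}_k)\\
&\le-\sum_k(\gamma_k-\beta)\|\m{q}_k\|_1 .
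\end{split}
\end{equation}

i. The gains never decrease, so by \eqref{eq:rigid} the right side of
\eqref{eq:key} is at most $-\zeta\sigma\|\bm{\delta}\|$ for $t\ge T$. Thus
$\|\bm{\delta}\|$ is non-increasing there, with slope at most $-\zeta\sigma$ while
it is positive. This is \eqref{eq:finite}.

ii. By \eqref{eq:law_b}, the right side of \eqref{eq:key} is the derivative of
$-\frac1{2\kappa}\|\bm{\gamma}-\beta\m{1}_m\|^2$. Therefore
\[
E=\kappa\|\bm{\delta}\|^2+\|\bm{\gamma}-\beta\m{1}_m\|^2\ge0
\]
is non-increasing, and has a limit. The gains are non-decreasing, and bounded
because $E\le E(0)$, so they have finite limits too. By subtraction,
$\|\bm{\delta}\|$ has a limit. If this limit were positive, the inequality
$\sum_k\dot\gamma_k\ge\kappa\sigma\|\bm{\delta}\|$, given by \eqref{eq:law_b} and
\eqref{eq:rigid}, would make the gains unbounded. So it is zero.
\end{IEEEproof}

\begin{remark}[Comparison with \cite{Trinh2026}]
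The proof never bounds $\dot{\bm{\delta}}$ and never asks whether any function is
uniformly continuous. Nor does it follow the motion of the target. Accordingly,
two hypotheses of the original theorem are absent. One is uniform continuity of
$\m{d}$. The other is \cite[Assumption~3.1]{Trinh2026}, namely
$\int_0^t|\m{d}^\top\hat{\m{r}}^*|\,d\tau<|s(0)|$ for all $t$. Its only role is to
keep the target from shrinking to a point. Indeed, \eqref{eq:loop} gives
$\dot s=\m{d}^\top\hat{\m{r}}^*$, so under that assumption $s(t)\ne0$ and the
points of $\m{p}^d(t)$ are distinct.
\end{remark}

\subsection{Time-dependent gains}
To avoid measuring distances, \cite{Trinh2026} also combines the feedback
\eqref{eq:law_a} with the gains
\begin{equation}\label{eq:timegain}
\gamma_k=\gamma_k^0+t\gamma_k^1\sgn(a_k),\quad
\dot\gamma_k^0=\kappa a_k,\quad \dot\gamma_k^1=\kappa t a_k,
\end{equation}
where $a_k=\|\m{P}_{\m{g}_k^*}\m{g}_k\|_1$ and $\gamma_k^0(0),\gamma_k^1(0)>0$.
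The corresponding result \cite[Theorem~3.2]{Trinh2026} needs no further Lyapunov
function.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, replace \eqref{eq:law_b} by
\eqref{eq:timegain}. Along every solution on $[0,\infty)$ on which neighbors do
not collide, $\bm{\delta}=\m{0}$ and $\bm{\gamma}$ is constant after a finite
time.
\end{corollary}
\begin{IEEEproof}
Inequality \eqref{eq:key} does not depend on the adaptation rule, and edges with
$\m{q}_k=\m{0}$ contribute nothing to it. For
$t\ge T=(\beta+1)/\min_k\gamma_k^1(0)$, every other edge has
$\gamma_k\ge t\gamma_k^1(0)\ge\beta+1$. So \eqref{eq:finite} follows as before,
with $\zeta=1$. Once $\bm{\delta}=\m{0}$, all $a_k$ vanish and
$\gamma_k=\gamma_k^0$ is constant.
\end{IEEEproof}

\section{Adaptive bearing-only formation control}
\label{sec:4}
\subsection{Control law}
Let $\bm{\eta}_{ij}=\m{P}_{\m{g}_{ij}}\m{g}_{ij}^*$. The time-independent
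bearing-only law of \cite{Trinh2026} is
\begin{equation}\label{eq:bo}
\m{u}_i=-\sum_{j\in\mc{N}_i}\gamma_{ij}\m{P}_{\m{g}_{ij}}\sgn(\bm{\eta}_{ij}),
\quad \dot\gamma_k=\kappa\|\bm{\eta}_k\|_1 .
\end{equation}
We adopt the disturbance model used in the proof of
\cite[Theorem~4.1]{Trinh2026}, and make explicit that the bearings must remain
defined.

\begin{assumption}\label{ass:bo}
The solution exists on $[0,\infty)$, neighbors do not collide, and
$\m{d}=\m{R}(\m{p})^\top\m{f}+\m{1}_n\otimes\m{h}$, where $\m{f},\m{h}$ are
measurable and bounded and $\|\m{f}(t)\|_\infty\le\beta$.
\end{assumption}

This replaces \eqref{eq:dist}, and the closed loop becomes
\begin{equation}\label{eq:boloop}
\dot{\m{p}}=\m{R}(\m{p})^\top(\bar{\bm{\Gamma}}\bm{\xi}+\m{f})
+\m{1}_n\otimes\m{h},
\end{equation}
now with $\bm{\eta}_k^\top\bm{\xi}_k=\|\bm{\eta}_k\|_1$. The geometry is that of
the undisturbed problem \cite{Zhao2016}. Since $\m{R}(\m{p})\m{r}=\m{0}$ and
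$\m{r}$ is orthogonal to the translations,
$\m{r}^\top\dot{\m{r}}=\m{r}^\top\dot{\m{p}}=0$. So $\rho=\|\m{r}\|>0$ is
constant. The target and its point reflection are, respectively,
\[
\m{p}^{+}=\m{1}_n\otimes\bar{\m{p}}+\rho\,\hat{\m{r}}^*,\qquad
\m{p}^{-}=\m{1}_n\otimes\bar{\m{p}}-\rho\,\hat{\m{r}}^* ,
\]
and $\|\m{p}-\m{p}^\pm\|^2=2\rho(\rho\mp s)$. The sum
$\m{r}=s\hat{\m{r}}^*+\bm{\delta}$ is orthogonal, so $s=\rho\cos\theta$ and
$\|\bm{\delta}\|=\rho\sin\theta$ for some $\theta\in[0,\pi]$.

\subsection{Stability analysis}
\begin{theorem}\label{thm:bo}
Let $\m{p}^*$ be infinitesimally bearing rigid, and put
$w_k=\|\m{z}_k^*\|/\|\m{r}^*\|$. Every solution under \eqref{eq:bo} that satisfies
Assumption~\ref{ass:bo} has the following properties.
\begin{itemize}
\item[i.] The gains have finite limits, and either $\m{p}-\m{p}^+\to\m{0}$ or
$\m{p}-\m{p}^-\to\m{0}$.
\item[ii.] If $\sum_kw_k(\gamma_k(0)-\beta)^2<2\kappa(\rho+s(0))$, then
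$\m{p}-\m{p}^+\to\m{0}$.
\item[iii.] If $\zeta=\min_kw_k(\gamma_k(T)-\beta)>0$ and
$\m{p}(T)\ne\m{p}^-(T)$ for some $T$, then $\m{p}=\m{p}^+$ for all
$t\ge T+2\pi\rho/(\zeta\sigma)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The $k$th block of $\m{R}(\m{p})\hat{\m{r}}^*$ is $w_k\bm{\eta}_k$, so
\eqref{eq:boloop} gives
\begin{equation}\label{eq:bokey}
\dot s\ge\sum_kw_k(\gamma_k-\beta)\|\bm{\eta}_k\|_1 .
\end{equation}
Both $\|\bm{\eta}_k\|$ and $\|\m{P}_{\m{g}_k^*}\m{g}_k\|$ equal the sine of the
angle between $\m{g}_k$ and $\m{g}_k^*$. Hence
$\|\m{q}_k\|=\|\m{z}_k\|\|\bm{\eta}_k\|\le2\rho\|\bm{\eta}_k\|_1$, and
\eqref{eq:rigid} yields
\begin{equation}\label{eq:borigid}
\sum_k\|\bm{\eta}_k\|_1\ge\frac\sigma2\sin\theta .
\end{equation}

i. By \eqref{eq:bo} and \eqref{eq:bokey}, the nonnegative function
\[
E=2\kappa(\rho-s)+\sum_kw_k(\gamma_k-\beta)^2
\]
is non-increasing. The gains are therefore bounded and, being monotone, converge.
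By subtraction $s$ converges, and so does $\theta$. By \eqref{eq:borigid}, a
positive limit of $\sin\theta$ would make the gains unbounded. Thus $s\to\rho$ or
$s\to-\rho$.

ii. The hypothesis says that $E(0)<4\kappa\rho$, whereas $s\to-\rho$ would give
$\lim E\ge4\kappa\rho$.

iii. For $t\ge T$, \eqref{eq:bokey} and \eqref{eq:borigid} give
$\dot s\ge\frac12\zeta\sigma\sin\theta$. So $\theta$ is non-increasing from
$\theta(T)<\pi$, with slope at most $-\zeta\sigma/(2\rho)$ while it is positive.
\end{IEEEproof}

If all limiting gains exceed $\beta$, as in \cite[Theorem~4.1(iii)]{Trinh2026},
then $\zeta>0$ for all large $T$. In that case the formation reaches $\m{p}^+$ in
finite time, unless it coincides with $\m{p}^-$ from some time on.

\section{A counterexample}
\label{sec:5}
It is claimed in \cite[Theorem~4.1(i)]{Trinh2026} that $\m{p}-\m{p}^+\to\m{0}$
whenever $\m{d}$ is bounded, uniformly continuous and orthogonal to $\m{p}$. We
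show that the second alternative of Theorem~\ref{thm:bo}(i) occurs under these
hypotheses.

Take two agents in the plane, joined by one edge, with
$\m{p}_2^*=-\m{p}_1^*=[1,0]^\top$. Then $\m{R}_*$ has rank $1=dn-d-1$, so
$\m{p}^*$ is infinitesimally bearing rigid. For any $\theta_0\in(0,\pi)$, set
\begin{gather*}
\theta(t)=\pi-(\pi-\theta_0)e^{-t},\\
\m{p}_2=-\m{p}_1=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad
\m{v}=\begin{bmatrix}-\sin\theta\\ \cos\theta\end{bmatrix}.
\end{gather*}
Along this curve $\m{P}_{\m{g}}=\m{v}\m{v}^\top$ and
$\bm{\eta}=-\m{v}\sin\theta$, so \eqref{eq:bo} reads
\[
\m{u}_2=-\m{u}_1=-\gamma\|\m{v}\|_1\m{v},\qquad
\dot\gamma=\kappa\|\m{v}\|_1\sin\theta .
\]
The second equation defines $\gamma(t)$ from any $\gamma(0)>0$, and $\gamma$ has a
finite limit because $\sin\theta\le\pi e^{-t}$. Choose
\[
\m{f}=(\dot\theta+\gamma\|\m{v}\|_1)\m{v},\qquad
\m{d}=\m{R}(\m{p})^\top\m{f}=\begin{bmatrix}-\m{f}\\ \m{f}\end{bmatrix}.
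\]
Then $\m{u}_2+\m{f}=\dot\theta\,\m{v}=\dot{\m{p}}_2$, and likewise for agent~1.
The curve meets a discontinuity of the feedback at most once, at $\theta=\pi/2$,
so it is a Filippov solution.

The functions $\m{f}$ and $\m{d}$ are continuous and have finite limits, so they
are bounded and uniformly continuous. Moreover $\m{d}\perp\m{p}$, and the agents
stay at distance $2$. Yet $\m{p}\to-\m{p}^*=\m{p}^-$. The initial gain is
arbitrary, and the initial configuration can be arbitrarily close to $\m{p}^+$.

\section{Conclusions}
\label{sec:6}
The stability theorem for the displacement-based law of \cite{Trinh2026} follows
from the single estimate \eqref{eq:key}. Divided by the norm of the error, it
gives the finite-time claim. Integrated, it shows that the gains and the norm of
the error have limits, and bounded gains force the latter limit to be zero. For
collision-free solutions under bounded matched and translational disturbances, the
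same reasoning applies to the bearing-only law, with the reflected formation as a
second possible limit. The smooth control laws of \cite{Trinh2026}, and scaling
disturbances under the law \eqref{eq:bo}, were not considered here.

\begin{thebibliography}{10}
\bibitem{Zhao2016}
S.~Zhao and D.~Zelazo, ``Bearing rigidity and almost global bearing-only formation
stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5,
pp.~1255--1268, 2016.

\bibitem{Nguyen2023}
T.~T. Nguyen, D.~V. Vu, T.~V. Pham, and M.~H. Trinh, ``Bearing-constrained
leader-follower formation of single-integrators with disturbance rejection:
Adaptive variable-structure approaches,'' arXiv:2305.19353, 2023.

\bibitem{Trinh2026}
M.~H. Trinh, C.~Nguyen, Q.~V. Tran, and T.~V. Pham, ``Adaptive stabilization of a
leaderless bearing-constrained formation with disturbances,'' arXiv:2609.06355,
2026.

\bibitem{Huang2008}
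Y.-J. Huang, T.-C. Kuo, and S.-H. Chang, ``Adaptive sliding-mode control for
nonlinear systems with uncertain parameters,'' \emph{IEEE Trans. Syst., Man,
Cybern. B}, vol.~38, no.~2, pp.~534--539, 2008.

\bibitem{Fischer2013}
N.~Fischer, R.~Kamalapurkar, and W.~E. Dixon, ``LaSalle--Yoshizawa corollaries for
nonsmooth systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~9,
pp.~2333--2338, 2013; see also arXiv:1205.6765.

\bibitem{Karafyllis2021}
I.~Karafyllis and A.~Chaillet, ``Lyapunov conditions for uniform asymptotic output
stability and a relaxation of Barbalat's lemma,'' arXiv:2012.07607, 2020.

\bibitem{Willems1984}
J.~C. Willems and C.~I. Byrnes, ``Global adaptive stabilization in the absence of
information on the sign of the high frequency gain,'' in \emph{Analysis and
Optimization of Systems}, Lecture Notes in Control and Information Sciences,
vol.~62. Springer, 1984, pp.~49--57.

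\bibitem{Ilchmann2006}
A.~Ilchmann and E.~P. Ryan, ``Adaptive and non-adaptive control without
identification: A survey,'' Technische Universit\"at Ilmenau, Preprint M~06/10,
2006.

\bibitem{Robbins1971}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost
supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{Filippov1988}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}.
Kluwer, 1988.
\end{thebibliography}
\end{document}
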